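\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox,hyperref}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Bounds on Networks for Agentic Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network design in the learning model of Kearns, Roth, and Ryu
(SODA 2026). Each agent in a directed acyclic graph sees one of $d$ features
and the predictions of at most $b$ parents, and forwards its least-squares
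prediction of a label. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and
Taherijam showed that for fixed $b\ge2$, matching the best linear predictor
exactly takes $\Theta(d^2)$ agents, and takes depth $\Theta(d\log d)$ if the
network is chosen before the distribution. Their bounds determine neither the
dependence on $b$ nor the leading constants.

We determine the dependence on $b$ for all $2\le b\le d$. A designer who knows
the distribution needs $\Theta(d^2/b)$ agents. For $b\ge3$ the optimum lies
between $\binom d2/b-d$ and $\binom d2/(b-2)+d$, which improves both earlier
bounds by a factor of order $b$. For a designer who does not know the
distribution, the optimal depth is $(1+o(1))d\log_b d$, uniformly in $b$, and
the optimal number of agents lies between $(1-o(1))d^2$ and $(1+O(1/b))d^2$.

We also remove the very large constant from the two-parent constructions,
using an explicit gadget of $34$ agents. Finally, with one parent per agent,
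the best fixed network of depth $D$ has excess error $\Theta(d/D)$ once $D$
exceeds a polynomial in $d$. In that range, this answers a question of
Bateni et al.
\end{abstract}

\section{Introduction}

When a prediction task is divided among many learners, no learner sees all the
data, and each can listen to only a few others. Listening to more learners
makes each local problem harder, but it should allow a smaller and shallower
system. How much does it save?

Kearns, Roth, and Ryu \cite{KRR} introduced a model in which this question is
precise. There is a distribution over features $x_1,\ldots,x_d$ and a label
$Y$. Agents occupy the vertices of a directed acyclic graph (DAG). Each one
regresses $Y$ on its own features and its parents' predictions, and its
children see only the result. The network is \emph{exact} if its output equals
the best linear predictor from all $d$ features.

Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam \cite{Net} let a
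designer choose the network, with one feature and at most $b$ parents per
agent. An \emph{adaptive} designer sees the distribution first. An
\emph{oblivious} designer must give one network for all distributions. Their
main theorem is that two parents suffice for exactness, using $O(d^2)$ agents
and depth $O(d)$ for the adaptive designer or $O(d\log d)$ for the oblivious
one. For fixed $b$, they show that these orders are optimal.

That theorem leaves the value of additional parents undetermined. Its
constructions use at most three parents, while its lower bound on the number of
agents falls as $d^2/b^2$. The depth of oblivious networks is determined only
up to a factor that depends on $b$. For $b=2$ the constants are very large,
because every three-parent agent is simulated by running all networks with at
most $303$ agents side by side.

\subsection{Our results}

Table~\ref{tab:main} compares our bounds with the best earlier ones that we
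know.

\begin{table}[htbp]
\centering
\caption{Bounds for $d\ge3$ features. All implied constants in the last column
are absolute.}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{adjustbox}{width=\linewidth}
\begin{tabular}{clcc}
\toprule
Parent limit & Quantity & Earlier \cite{Net,Rates} & This paper\\
\midrule
$3\le b\le d$ & Agents, adaptive
 & $\binom d2/\binom{b+1}2$ to $\binom d2+1$
 & $\binom d2/b-d$ to $\binom d2/(b-2)+d$\\
$2\le b\le d$ & Depth, oblivious
 & $\Theta(d\log d)$ for fixed $b$ & $(1+o(1))\,d\log_b d$\\
$4\le b\le d$ & Agents, oblivious
 & $\binom d2/\binom{b+1}2$ to $4d^2$ & $(1-o(1))d^2$ to $(1+O(1/b))d^2$\\
$2$ & Gadget for three parents
 & all networks of at most $303$ agents & $34$ agents\\
$1$ & Excess error, oblivious
 & $\Omega(1/D)$ to $O(d^2/D)$ & $\Theta(d/D)$ for $D\ge C_0d^{18}$\\
\bottomrule
\end{tabular}
\end{adjustbox}
\end{table}

Our main lower bound counts edges. For one distribution, every exact network
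has at least $\binom d2-bd$ edges (Theorem~\ref{thm:edges}). The earlier
argument counts pairs of inputs, so it allows an agent to do work quadratic in
$b$. Ours shows that the useful work is only linear in $b$. A construction of
depth $d$ nearly attains the bound (Theorem~\ref{thm:adaptive}). Thus the
adaptive designer needs $\Theta(d^2/b)$ agents for all $2\le b\le d$, and
$(1+o(1))d^2/(2b)$ agents when $b\to\infty$ and $b=o(d)$.

For the oblivious designer, additional parents mainly save depth. The optimal
depth is $(1+o(1))d\log_b d$ for every $2\le b\le d$
(Theorem~\ref{thm:depth} and Corollary~\ref{cor:oblivious}). The number of
agents stays quadratic for every $b$, with leading constant tending to one as
$b$ grows (Theorem~\ref{thm:small}). Knowing the distribution therefore saves a
factor $\Theta(b)$ in the number of agents.

For two parents, we give one fixed gadget of $34$ agents that simulates a
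three-parent agent (Lemma~\ref{lem:gadget}). Exact aggregation then takes at
most $17d^2$ agents adaptively and $136d^2$ obliviously. For one parent,
exactness is impossible, and \cite{Net} ask how the best oblivious error depends
on $d$. We show that the dependence is linear at all sufficiently large
polynomial depths (Theorem~\ref{thm:path}).

We leave three questions open. First, our network with the sharp depth constant
has $2^{O(d\log d)}$ agents. With $O(d^2)$ agents we attain the optimal depth
only up to an absolute constant factor. Second, we do not determine the leading
constant in the number of agents for fixed $b$. Third, the one-parent rate
remains open for $d\le D<C_0d^{18}$.

\section{Preliminaries}

We use the notation of \cite{Net} and assume $d\ge3$. The features and the
label have finite second moments, and $\ip UV=\mathbb E[UV]$. We write $P_V$
for orthogonal projection onto a subspace $V$, and $V+z$ for $V+\spn\{z\}$. The
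\emph{fit} from $V$ is $P_VY$. The global predictor $f^*$ is the fit from
$H=\spn\{x_1,\ldots,x_d\}$.

A \emph{network} is a DAG $G=(A,E)$ of agents, with one feature assigned to
each agent and a designated output agent. Every agent predicts the fit from the
span of its feature and its parents' predictions. The \emph{depth} is the
largest number of agents on a path ending at the output.

\subsection{Projection}

All predictions lie in $H$, so we may assume $Y=f^*$. The \emph{excess error},
or simply the error, of $f\in H$ is $\nrm{f^*-f}^2$. If $f$ is the fit from $V$
and $h\in V$, then $f^*-f\perp V$ and
\begin{equation}\label{eq:pyth}
 \nrm{f^*-h}^2=\nrm{f^*-f}^2+\nrm{f-h}^2 .
\end{equation}
We use two consequences without further comment. Along an edge, either the
error strictly decreases or the prediction is unchanged. Also, if an agent's
inputs lie in $V$ and their span contains the fit from $V$, then the agent
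predicts that fit. In particular, all descendants of an agent predicting $f^*$
predict $f^*$.

\subsection{Graph constraints and the two settings}

Consider networks with at most $b$ parents per agent. Let $N_b(d)$ be the least
$n$ such that every distribution has an exact network with at most $n$ agents.
Let $\overline N_b(d)$ and $\overline D_b(d)$ be the least number of agents and
the least depth of a network that is exact for every distribution.

A distribution is \emph{normalized} if $\nrm{x_i}\le1$ for all $i$ and
$f^*=\sum_iw_i^*x_i$ with $\sum_i|w_i^*|\le1$. Let $\overline R_b(d,D)$ be the
infimum, over networks of depth at most $D$, of the worst excess error over
normalized distributions.

\section{Related Work}

Kearns et al.\ \cite{KRR} bound the excess error by $O(M/\sqrt D)$ on paths
where every $M$ consecutive agents see all features. Pal \cite{Pal} strengthens
their lower bound, and Bateni et al.\ \cite{Rates} show that the worst-case
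rate on such paths is $\Theta(M^2/D)$ for $D\ge M^2$.

The closest work is \cite{Net}, and we reuse several of its tools. These are
the rule for ordering features, the identity for merging intervals, the
description of pairwise fits in the complex plane, the path-counting bound on
depth, and the generic distribution with its polynomial formulas for the fits.
We identify each where it is used.

Our oblivious size bound applies a theorem of Kleitman and Kwiatkowski
\cite{KK} on words containing all permutations. Our one-parent construction is
motivated by the advantage of random over cyclic orders for Kaczmarz's method
and coordinate descent \cite{SV,SY}. Those random-order guarantees concern an
instance fixed before the order is drawn. Here the adversary sees the order
first.

\section{One parent per agent}

With one parent per agent, the network is a path. The earlier bounds on
$\overline R_1(d,D)$ are $\Omega(1/D)$ \cite{Net} and $O(d^2/D)$ \cite{Rates}.
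At large depth, neither is tight.

\begin{theorem}\label{thm:path}
There is an absolute constant $C_0$ such that, for all $D\ge C_0d^{18}$,
\[
 \frac{d}{1920D}\le\overline R_1(d,D)\le\frac{64d}{D}.
\]
The lower bound holds for all $D\ge d$.
\end{theorem}

For the lower bound, the adversary uses only the three rarest features. For the
upper bound, the path begins with cyclic passes and then repeats one random
word. After the cyclic passes, a path that makes little progress nearly follows
a linear recursion. That recursion is stable enough for a union bound over all
distributions. The proof is in Appendix~\ref{app:one}. We have not optimized
the exponent $18$.

\section{Three or more parents per agent}

Two of our constructions use the following consequence of the feature-selection
rule in \cite[Lemma~D.5]{Net}. The proofs for the constructions are in
Appendix~\ref{app:three}.

\begin{lemma}\label{lem:order}
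If $f^*\ne0$, there are distinct features $y_1,\ldots,y_n$ with the following
property. Let $H_t=\spn\{y_1,\ldots,y_t\}$, let $p_t$ be the fit from $H_t$,
and let $q_{t,i}$ be the fit from $H_t+y_i$. Then $p_n=f^*$, and
\[
 q_{t,i}\in\spn\{y_i,\,q_{s,i},\,p_s,\ldots,p_t\}
 \qquad(0\le s\le t<i\le n).
\]
\end{lemma}

\subsection{The oblivious designer setting}

\begin{theorem}\label{thm:depth}
For $3\le b\le d$, we have $\overline D_b(d)\le d\log_b(6d)+2$. Moreover,
$\overline D_2(d)\le d\log_2d+34d$.
\end{theorem}

The construction in \cite{Net} pays for two trees in each of $d-1$ rounds. We
instead run many candidate networks of depth $d$ and combine them by a single
tree. A candidate guesses the order in Lemma~\ref{lem:order}, but it only has
to locate each feature within a block of about $b/3$ features. The resulting
saving in the final tree offsets the depth of the candidates. For $b=2$, the
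gadget is needed only inside the candidates, so it does not affect the leading
term.

The next theorem gives the optimal orders of depth and size in one network. For
$b=3$ this is \cite[Theorem~5.1]{Net}, and for $b=2$ see
Theorem~\ref{thm:two}.

\begin{theorem}\label{thm:small}
For $4\le b\le d$, there is a network with at most $b$ parents per agent,
$d^2+O(d^2/b)$ agents, and depth at most $3d\log_bd+4d$ that is exact for every
distribution.
\end{theorem}

\subsection{The adaptive designer setting}

By Lemma~\ref{lem:order}, one agent can advance $q_{s,i}$ by $b-2$ steps, much
as in block Gram--Schmidt orthogonalization.

\begin{theorem}\label{thm:adaptive}
For $b\ge3$, every distribution has an exact network with at most $b$ parents
per agent, depth at most $d$, and at most $\binom d2/(b-2)+d$ agents.
\end{theorem}

Depth $d$ is necessary for some distributions \cite[Theorem~5.3]{Net}.

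\subsection{Lower bounds for the oblivious designer}

We use two known facts. First, if a network is exact for every distribution,
then each ordering of the features is a subsequence of the features observed
along some path to the output \cite[Proposition~D.6]{Net}. As shown in the proof
of \cite[Theorem~5.3]{Net}, its depth $D$ therefore satisfies
$b^{D-1}\binom Dd\ge d!$. Second, for every $\varepsilon>0$, a word containing
all permutations of $[d]$ as subsequences has length at least
$d^2-O_\varepsilon(d^{7/4+\varepsilon})$ \cite{KK}.

\begin{corollary}\label{cor:oblivious}
Uniformly for $2\le b\le d$,
\[
 \overline D_b(d)=\Bigl(1+O\Bigl(\frac{\log\log d}{\log d}\Bigr)\Bigr)d\log_bd,
 \qquad
 \overline N_b(d)\ge(1-o(1))d^2 .
\]
\end{corollary}
\begin{proof}
Let $D=\overline D_b(d)$. Theorem~\ref{thm:depth} gives the upper bound on $D$,
and also $D/d\le\log_2d+34$. Since $\binom Dd\le(\mathrm eD/d)^d$ and
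$d!\ge(d/\mathrm e)^d$, the path count gives
\[
 D\ge d\log_b\frac{d}{\mathrm e^2(\log_2d+34)} .
\]
For the size bound, list the agents' features in a topological order. This word
contains every permutation as a subsequence.
\end{proof}

\section{Two parents per agent}\label{sec:two}

Consider an agent with feature $x$ and parent predictions $f_1,f_2,f_3$. Write
$u\vee v$ for the prediction of a new agent that observes $x$ and receives $u$
and $v$. To \emph{extend} a triple $(s_0,s_1,s_2)$ means to add agents
$s_{n+3}=s_n\vee s_{n+2}$ for $n=0,1,\ldots$ in turn. Our gadget is the
following.

\begin{center}
\begin{tabular}{lr}
\toprule
Step & New agents\\
\midrule
$u=f_1\vee f_2$ and $z_0=u\vee f_3$ & 2\\
$z_{j+1}=z_j\vee((z_j\vee f_1)\vee f_2)$ for $j=0,1$ & 6\\
Extend $(z_0,z_1,z_2)$ up to $z_9$ & 7\\
Extend $(y_0,y_1,y_2)=(z_0,z_3,z_6)$ up to $y_{12}$ & 10\\
Extend $(w_0,w_1,w_2)=(y_0,y_3,y_6)$ up to $w_5$ & 3\\
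$a=((w_3\vee z_3)\vee z_6)\vee z_9$ and $c=w_5\vee y_7$ & 4\\
Output $c\vee(a\vee y_{12})$ & 2\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:gadget}
For every distribution, this gadget of $34$ agents outputs the fit from
$\spn\{x,f_1,f_2,f_3\}$.
\end{lemma}

As in \cite{Net}, we represent predictions by complex numbers so that the
desired fit is zero. The first two steps remove the need for a case
distinction. The remaining steps implement a new identity, which makes
$a\vee y_{12}$ a real multiple of $c$. The proof is in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
With two parents per agent, the adaptive designer achieves exactness with at
most $17d^2$ agents and depth at most $34d$. The oblivious designer achieves it
with at most $136d^2$ agents and depth $O(d\log d)$.
\end{theorem}
\begin{proof}
By \cite[Theorems~5.1 and~5.2]{Net}, three parents suffice with $4d^2$ agents
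and depth $O(d\log d)$ obliviously, and with $1+\binom d2$ agents and depth $d$
adaptively. Replace each three-parent agent by the gadget. This multiplies size
and depth by at most $34$.
\end{proof}

\section{Lower bound on the number of agents for exact aggregation}
\label{sec:size}

\begin{theorem}\label{thm:edges}
For every $d\ge3$, there is a normalized distribution on which every exact
network $G=(A,E)$ with at most $b$ parents per agent satisfies
\[
 |E|\ge\binom d2-bd,\qquad |A|\ge\max\Bigl\{d,\ \frac1b\binom d2-d\Bigr\}.
\]
\end{theorem}

Averaging the two bounds on $|A|$ gives $|A|\ge\binom d2/(2b)$. With
Theorems~\ref{thm:adaptive} and~\ref{thm:two}, this proves
$N_b(d)=\Theta(d^2/b)$ for $2\le b\le d$. The bound is also stronger than
\cite[Theorem~7.1]{Net} for every fixed $b\ge2$: it multiplies the leading
constant by $(b+1)/2$.

We use the distribution of \cite[Lemmas~F.1 and~F.2]{Net}. It has
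$x\sim N(0,\Sigma)$ and $Y=(\Sigma^{-1}c)^\top x$, where every entry of $c$ is
$1/(4d)$. The matrix $\Sigma$ is positive definite, and its upper-triangular
entries are algebraically independent over $\mathbb Q$. The distribution is
normalized, and all entries of $\Sigma^{-1}c$ are nonzero.

Fix an exact network. Write the prediction of agent $A_i$ as $w_i^\top x$. If
$A_i$ observes $x_\ell$, let $U_i\subseteq\R^d$ be the span of the coordinate
vector $\mathbf e_\ell$ and its parents' vectors $w_j$. Then $w_i\in U_i$, and
the normal equations are
\begin{equation}\label{eq:normal}
 u^\top\Sigma w_i=u^\top c\qquad(u\in U_i).
\end{equation}
The proof in \cite{Net} perturbs $\Sigma$ while keeping all inner products on
each $U_i$ fixed. We keep only the direction of each fit fixed. Define the
linear space
\[
 \cS=\{C\in\R^{d\times d}\text{ symmetric}:
 u^\top Cw_i=0\text{ for all $i$ and all }u\in U_i\cap c^\perp\}.
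\]
It contains $\Sigma$ by \eqref{eq:normal}. Since $\mathbf e_\ell^\top c\ne0$,
the space $U_i\cap c^\perp$ has dimension $\dim U_i-1$, which is at most the
number of parents of $A_i$. Hence
\begin{equation}\label{eq:dim}
 \dim\cS\ge\binom{d+1}2-|E|.
\end{equation}
The next two lemmas show that exactness forces $\cS$ to be small. Call a
symmetric matrix $C$ \emph{degenerate on} $U$ if some nonzero $v\in U$ has
$u^\top Cv=0$ for all $u\in U$.

\begin{lemma}\label{lem:singular}
Every singular matrix in $\cS$ is degenerate on some $U_i$.
\end{lemma}

\begin{lemma}\label{lem:space}
Let $\cS$ be any linear space of real symmetric $d\times d$ matrices containing
a positive definite matrix. Let $U_1,\ldots,U_n\subseteq\R^d$ be subspaces of
dimension at most $k$. If every singular matrix in $\cS$ is degenerate on some
$U_i$, then $\dim\cS\le dk$.
\end{lemma}

The bound in Lemma~\ref{lem:space} does not depend on $n$. Both lemmas are
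proved in Appendix~\ref{app:size}.

\begin{proof}[Proof of Theorem~\ref{thm:edges}]
The lemmas, with $k=b+1$, give $\dim\cS\le d(b+1)$. By \eqref{eq:dim},
$|E|\ge\binom{d+1}2-d(b+1)=\binom d2-bd$. Also $|E|\le b|A|$. Finally, every
feature has a nonzero coefficient in $f^*$ and must be observed, so $|A|\ge d$.
\end{proof}

\subsection*{AI use statement}

An AI system developed the results and wrote this paper. The proofs have not
been checked by a proof assistant.

\appendix

\section{Proofs for one parent per agent}\label{app:one}

\subsection{The lower bound}

Fix a path of at most $D$ agents, where $D\ge d$. Its three rarest features are
observed by at most $m=\lfloor3D/d\rfloor$ agents in total. Set all other
features to zero. An agent with a zero feature repeats its parent's prediction,
or predicts zero if it is the source. So the path acts as a path of at most $m$
agents on three features. If that path is empty, the adversary can force error
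one. Otherwise we use $\overline R_1(3,m)\ge1/(640m)$
\cite[Theorem~4.1]{Net}. In both cases the worst error is at least
$d/(1920D)$.

\subsection{One word for all linear recursions}

\begin{lemma}\label{lem:word}
There is a word $a_0,\ldots,a_{T-1}$ over $[d]$ that contains every letter, has
length $T=O(d^3\log d)$, and has the following property for
$\varepsilon=T^{-3/2}/8$. Suppose that $v_1,\ldots,v_d$ are unit vectors and
that $\phi_0,\ldots,\phi_T\in\R^d$ satisfy $\nrm{\phi_t}_\infty\ge1$ and
\[
 \phi_{t+1}(j)=\phi_t(j)-k_{t,j}\phi_t(a_t),\qquad
 |k_{t,j}-\ip{v_{a_t}}{v_j}|\le\varepsilon
\]
for all $t<T$ and $j\in[d]$. Then $\sum_{t<T}\phi_t(a_t)^2\ge T/(8d)$.
\end{lemma}

\begin{proof}
We may assume $v_j\in\R^d$. Fix an $\varepsilon$-net of the unit sphere with at
most $(3/\varepsilon)^d$ points, and an $\varepsilon$-net of $[-T,T]^d$ in the
maximum norm with at most $(3T/\varepsilon)^d$ points. A \emph{model} consists
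of $v'_1,\ldots,v'_d$ from the first net and $\phi'_0$ from the second. There
are $\exp(O(d^2\log T))$ models. A model and a word define
$\phi'_{t+1}=\Lambda_t\phi'_t$, where
\[
 (\Lambda_t\psi)(j)=\psi(j)-\ip{v'_{a_t}}{v'_j}\psi(a_t).
\]
Call $t$ a \emph{hit} if $a_t$ is the first index $j$ that maximizes
$|\phi'_t(j)|$.

Draw the letters independently and uniformly. In a fixed model, $\phi'_t$
depends only on earlier letters, so the number of hits is binomial with mean
$T/d$. By Chernoff's bound, it is below $T/(2d)$ with probability at most
$\exp(-T/(8d))$. Some letter is missing with probability at most $d\exp(-T/d)$.
Let $T$ be a sufficiently large constant times $d^3\log d$. By a union bound,
some word contains every letter and has at least $T/(2d)$ hits in every model.
Fix this word.

We next bound products of consecutive maps $\Lambda_t$. Starting from $\psi$,
each iterate has the form $j\mapsto\psi(j)-\ip y{v'_j}$. Initially $y=0$, and a
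step with letter $i$ replaces $y$ by
\[
 \bigl(y-\ip y{v'_i}v'_i\bigr)+\psi(i)v'_i .
\]
The two terms are orthogonal, so $\nrm y^2$ grows by at most
$\nrm\psi_\infty^2$ per step. Each such product therefore has operator norm at
most $1+\sqrt T\le2\sqrt T$ in the maximum norm.

Suppose the conclusion fails. Cauchy--Schwarz gives
$\sum_t|\phi_t(a_t)|\le T/4$. Every letter occurs and $|k_{t,j}|\le2$, so
$\nrm{\phi_0}_\infty\le2\sum_t|\phi_t(a_t)|\le T$. Choose a model within
$\varepsilon$ of $v_1,\ldots,v_d$ and $\phi_0$. Then
$\nrm{\phi_{t+1}-\Lambda_t\phi_t}_\infty\le3\varepsilon|\phi_t(a_t)|$, and so
\[
 \nrm{\phi_t-\phi'_t}_\infty
 \le2\sqrt T\,(\varepsilon+3\varepsilon T/4)\le2\varepsilon T^{3/2}=\tfrac14 .
\]
At a hit, $|\phi'_t(a_t)|=\nrm{\phi'_t}_\infty\ge3/4$, and hence
$|\phi_t(a_t)|\ge1/2$. The hits alone contribute at least $T/(8d)$ to the sum,
a contradiction.
\end{proof}

\subsection{The upper bound}

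Set $L=\lceil T+3T/\varepsilon\rceil$. The path makes $1+dL^2$ cyclic passes
through the features and then repeats the word of Lemma~\ref{lem:word}. The
passes use $W=d(1+dL^2)=O(d^2T^5)=O(d^{18})$ agents.

Fix a normalized distribution. Scale each nonzero feature to norm one. Replace
each zero feature by a new unit variable orthogonal to the label and to all
other features. This preserves normalization and all predictions. Let $f_t$ be
the $t$th prediction, with $f_0=0$, and put $r_t=f^*-f_t$ and $e_t=\nrm{r_t}^2$.
By \eqref{eq:pyth}, $e_{t-1}-e_t=\nrm{f_t-f_{t-1}}^2$. Normalization gives
$e_0\le1$ and
\begin{equation}\label{eq:corr}
 e_t=\ip{r_t}{f^*}\le\max_i|\ip{r_t}{x_i}| .
\end{equation}

\paragraph{The cyclic passes.}
We use the block estimate of \cite{KRR}. Consider a pass ending at time $t$.
Each feature is orthogonal to some residual from that pass. By \eqref{eq:corr},
the triangle inequality, and Cauchy--Schwarz, $e_t^2\le d(e_{t-d}-e_t)$.
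Summing over all passes after the first gives
\begin{equation}\label{eq:warm}
 e_d-e_s\ge L^2e_s^2\qquad(s\ge W).
\end{equation}
In particular, $e_s\le1/L$. Since the first pass sees every feature, we also
have $e_d\le\dist(f^*,\R x_i)^2$ for all $i$.

\paragraph{One copy of the word.}
Let a copy occupy times $s+1,\ldots,s+T$, and put $\rho=e_{s+T}$. We claim that
\begin{equation}\label{eq:window}
 e_s-\rho\ge\frac{T}{16d}\,\rho^2 .
\end{equation}
Suppose not. Then $\rho>0$, and Cauchy--Schwarz shows that
$f_s,\ldots,f_{s+T}$ are all within distance $T\rho$ of each other.

We first show that these predictions are far from every feature line. If $x_i$
is observed at time $t$ in this copy, then $r_t$ is orthogonal to $f_t$ and
$x_i$. Thus
\[
 \dist(f_t,\R x_i)^2=\dist(f^*,\R x_i)^2-e_t\ge e_d-e_s\ge L^2\rho^2
\]
by \eqref{eq:warm}. So $\dist(f_t,\R x_i)\ge(L-T)\rho>0$ for every $i$ and every
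$s\le t\le s+T$.

For $0\le t\le T$, let $z_{t,i}$ be the component of $x_i$ orthogonal to
$f_{s+t}$, and set $\sigma_i=\nrm{z_{0,i}}\le1$. We have
\[
 \sigma_i=\frac{\dist(f_s,\R x_i)}{\nrm{f_s}}\ge\frac{(L-T)\rho}{\nrm{f_s}},
 \qquad
 \nrm{z_{t,i}-z_{0,i}}\le\frac{T\rho}{\nrm{f_s}} .
\]
The second bound holds because the projections onto two lines differ in norm by
the sine of the angle between the lines. Put $v_{t,i}=z_{t,i}/\sigma_i$ and
$v_i=v_{0,i}$. The vectors $v_i$ have norm one, and
$\nrm{v_{t,i}-v_i}\le\eta$, where $\eta=T/(L-T)\le\varepsilon/3\le1/3$.

Define $\phi_t(i)=\ip{r_{s+t}}{x_i}/(\rho\sigma_i)=\ip{r_{s+t}}{v_{t,i}}/\rho$.
By \eqref{eq:corr}, $\nrm{\phi_t}_\infty\ge1$. With $i=a_t$, the next fit is
\begin{equation}\label{eq:step}
 f_{s+t+1}=f_{s+t}+\rho\,\phi_t(i)\frac{v_{t,i}}{\nrm{v_{t,i}}^2}.
\end{equation}
Since $v_{t,i}\perp f_{s+t}$, taking inner products with $x_j$ gives
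\[
 \phi_{t+1}(j)=\phi_t(j)-k_{t,j}\phi_t(i),\qquad
 k_{t,j}=\frac{\ip{v_{t,i}}{v_{t,j}}}{\nrm{v_{t,i}}^2}.
\]
The distance from $v_{t,i}/\nrm{v_{t,i}}^2$ to the unit vector $v_i$ equals
$\nrm{v_{t,i}-v_i}/\nrm{v_{t,i}}\le\eta/(1-\eta)$. Therefore
\[
 |k_{t,j}-\ip{v_i}{v_j}|\le\frac{\eta(1+\eta)}{1-\eta}+\eta
 \le3\eta\le\varepsilon .
\]
Lemma~\ref{lem:word} applies. Together with \eqref{eq:step}, it gives
\[
 e_s-\rho\ge\frac{\rho^2}{(1+\eta)^2}\sum_{t<T}\phi_t(a_t)^2
 \ge\frac{T\rho^2}{16d}.
\]
This contradiction proves \eqref{eq:window}.

\paragraph{The rate.}
Assume $e_D>0$, and put $\kappa=T/(16d)$. For each complete copy we have
$\kappa\rho\le\kappa/L\le1$, so \eqref{eq:window} gives
\[
 \frac1{e_{s+T}}-\frac1{e_s}\ge\frac{\kappa}{1+\kappa\rho}\ge\frac\kappa2 .
\]
If $D\ge2(W+T)$, there are at least $D/(2T)$ complete copies. Hence
$1/e_D\ge D/(64d)$, which proves Theorem~\ref{thm:path}. \qed

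\section{Proofs for three or more parents per agent}\label{app:three}

\subsection{Ordering the features}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Keep only a set of features forming a basis of $H$. Call an unselected feature
$y$ \emph{active} at time $t$ if $\ip{f^*-p_t}y\ne0$. While $p_t\ne f^*$, some
feature is active. Following \cite{Net}, let $y_{t+1}$ be an active feature $y$
for which the fit from $H_t+y$ has the largest error. Then $p_{t+1}-p_t$ is
nonzero and spans $H_{t+1}\cap H_t^\perp$. In particular,
$H_t=\spn\{p_1,\ldots,p_t\}$. The process ends with $p_n=f^*$.

Any other feature $y$ that is active at time $t$ is still active at time $t+1$.
Indeed, the fit from $H_t+y$ lies in $H_{t+1}+y$ but outside $H_{t+1}$, and its
error is at most that of $p_{t+1}$. So $p_{t+1}$ is not the fit from
$H_{t+1}+y$. It follows that an unselected feature that is inactive at time $s$
was inactive at all times $0,\ldots,s$. Since $p_0=0$, it is orthogonal to
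$p_1,\ldots,p_s$, and hence to $H_s$.

Now let $u=y_i-P_{H_s}y_i$. If $y_i$ is inactive at time $s$, then $u=y_i$. If
it is active, then $u$ is a multiple of $q_{s,i}-p_s$. The space $H_t+y_i$ is
the orthogonal sum of $H_s$ and
$\spn\{u,p_{s+1}-p_s,\ldots,p_t-p_{t-1}\}$. So $q_{t,i}$ is $p_s$ plus a vector
in the latter span.
\end{proof}

\subsection{A fixed network of optimal depth}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
First let $b\ge3$, and put $h=\lfloor b/3\rfloor\ge b/5$. Divide each nonempty
set $S\subsetneq[d]$, in increasing order, into $\lceil|S|/h\rceil$ blocks of at
most $h$ elements. A \emph{candidate} is a tuple $c=(c_1,\ldots,c_{d-1})$ of
integers with $1\le c_k\le\lceil k/h\rceil$.

For every candidate $c$, set $S\subsetneq[d]$, and index $i\in[d]$, create an
agent $A_c(S,i)$ observing $x_i$. It is a source if $S$ is empty. Otherwise,
for each $j$ in block number $c_{|S|}$ of $S$, it has the parents
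\[
 A_c(S\setminus j,\,i),\qquad A_c(S\setminus j,\,j),\qquad
 A_c(S\setminus j,\,\min(S\setminus j)),
\]
with the last omitted when $|S|=1$. It has at most $3h\le b$ parents. By
induction, its depth is $|S|+1\le d$, and its inputs lie in the span of the
features indexed by $S\cup\{i\}$. Combine all agents $A_c([d]\setminus i,i)$ by
a balanced $b$-ary tree of agents observing $x_1$. The root is the output.

Fix a distribution. If $f^*=0$, all agents are exact. Otherwise, let $\pi$ be
an ordering of $[d]$ with $x_{\pi(i)}=y_i$ for $i\le n$, where the $y_i$ come
from Lemma~\ref{lem:order}. Put $J_t=\{\pi(1),\ldots,\pi(t)\}$, and let $c_t$ be
the number of the block of $J_t$ that contains $\pi(t)$.

We claim that $A_c(J_t,\pi(i))$ predicts $q_{t,i}$ for all $t<n$ and $i\le n$.
Note that $q_{t,i}=p_t$ when $i\le t$. The claim is clear for $t=0$. For
$t\ge1$, consider the parents belonging to $j=\pi(t)$. By induction they predict
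$q_{t-1,i}$, $q_{t-1,t}=p_t$, and $p_{t-1}$. The last is omitted only when it is
$p_0=0$. Together with $y_i$, their span contains $q_{t,i}$. This is immediate
for $i\le t$ and follows from Lemma~\ref{lem:order} for $i>t$. All inputs lie in
$H_t+y_i$, so the claim follows.

Thus $A_c(J_{n-1},\pi(n))$ predicts $f^*$. For $1\le t<d$, the agent
$A_c(J_{t-1},\pi(t))$ is a parent of $A_c(J_t,\pi(t+1))$. So the leaf
$A_c(J_{d-1},\pi(d))$ of the tree predicts $f^*$, and so does the root.

For $k\le d$ we have $\lceil k/h\rceil\le5d/b+1\le6d/b$. The tree therefore has
at most $d(6d/b)^{d-1}\le b(6d/b)^d$ leaves, and the total depth is at most
\[
 d+2+d\log_b(6d/b)=d\log_b(6d)+2 .
\]

For $b=2$, build the candidates with $h=1$, replace their three-parent agents
using Lemma~\ref{lem:gadget}, and use a binary tree. It has $d!$ leaves. The
depth is at most $34d+\lceil\log_2d!\rceil\le34d+d\log_2d$.
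\end{proof}

\subsection{A fixed network with few agents}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We follow the rounds of \cite[Theorem~5.1]{Net} and use the interval identity of
\cite[Lemmas~D.2 and~D.3]{Net}, with longer intervals and wider trees. Agents
observe $x_1$ unless stated otherwise. Let $p_0$ be the prediction of a source.
After $t$ rounds we have agents predicting $p_0,\ldots,p_t$, where each $p_s$ is
the fit from $V_s=\spn\{x_1,p_0,\ldots,p_s\}$.

In the next round, for each $i=2,\ldots,d$, add an agent observing $x_i$ with
parent $p_t$. Combine these agents by a $b$-ary tree with $O(d/b)$ agents and
height at most $\lceil\log_bd\rceil$. Let $z$ be its root prediction. The agent
for $p_{t+1}$ will be a descendant of this root, so $p_t=f^*$ implies
$p_{t+1}=f^*$. Suppose $p_t\ne f^*$. Some $x_i$ with $i\ge2$ is correlated with
$f^*-p_t$, so $z$ has smaller error than $p_t$. Hence $z\notin V_t$, and
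$\kappa=\ip{f^*-p_t}z$ is nonzero.

For $0\le\ell\le r\le t$, let $W_{\ell,r}=\spn\{x_1,p_\ell,\ldots,p_r,p_t\}$.
Let $g_{\ell,r}$ be the fit from $W_{\ell,r}+z$, and let
$u_{\ell,r}=z-P_{W_{\ell,r}}z\ne0$. The fit from $W_{\ell,r}$ is $p_t$, and
$\ip{f^*}{u_{\ell,r}}=\kappa$. Therefore
\begin{equation}\label{eq:linear}
 \nrm{u_{\ell,r}}^2g_{\ell,r}=\ip z{u_{\ell,r}}p_t+\kappa u_{\ell,r}.
\end{equation}
The space $W_{\ell,r}$ is spanned by the pairwise orthogonal vectors
\[
 x_1,\quad p_\ell-p_0,\quad p_{\ell+1}-p_\ell,\ \ldots,\ p_r-p_{r-1},\quad
 p_t-p_r .
\]
Adding the projections onto these vectors shows that
$u_{\ell,r}=u_{\ell,m}+u_{m,r}-u_{m,m}$ for $\ell<m<r$. The right side of
\eqref{eq:linear} is linear in $u_{\ell,r}$, so
$g_{\ell,r}\in\spn\{g_{\ell,m},g_{m,r},g_{m,m}\}$.

Put $k=\lceil b/2\rceil\ge\sqrt b$, and split $[\ell,r]$ into at most $k$
consecutive intervals with shared endpoints. By iterating the last inclusion,
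an agent predicts $g_{\ell,r}$ if it receives the fits of these intervals and
$g_{m,m}$ for each shared endpoint $m$. It needs at most $2k-1\le b$ parents.

Cut $[0,t]$ into $\max\{1,\lceil t/(b-3)\rceil\}$ intervals $[\ell,r]$ with
$r-\ell\le b-3$. Compute the fit of each interval, and of each shared endpoint,
by one agent with parents $z,p_t,p_\ell,\ldots,p_r$. Merge these fits along a
balanced $k$-ary tree, and call the result $p_{t+1}$. This uses $O(d/b)$ agents,
and $p_{t+1}=g_{0,t}$ is the fit from $V_t+z$. Its error is smaller than that of
$p_t$, so $V_{t+1}=V_t+z$ and the dimension grows by one.

Since $\dim H-\dim V_0\le d-1$, we have $p_{d-1}=f^*$. Each of the $d-1$ rounds
uses $d+O(d/b)$ agents and adds depth at most
$2+\lceil\log_bd\rceil+\lceil\log_kd\rceil\le3\log_bd+4$.
\end{proof}

\subsection{The adaptive network}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
If $f^*=0$, one agent is enough. Otherwise, use Lemma~\ref{lem:order}. A source
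observing $y_1$ predicts $p_1$. For $i=2,\ldots,n$ in turn, cut $[0,i-1]$ into
$\lceil(i-1)/(b-2)\rceil$ consecutive intervals $[s,t]$ with $1\le t-s\le b-2$.
For each interval, add an agent that observes $y_i$ and receives
$q_{s,i},p_s,\ldots,p_t$. When $s=0$, omit $p_0=0$ and $q_{0,i}\in\R y_i$.

This agent has at most $b$ parents, and its inputs lie in $H_t+y_i$. By the
lemma it predicts $q_{t,i}$, and by induction its depth is at most $t+1$. The
last agent for $i$ predicts $q_{i-1,i}=p_i$. Thus $p_n=f^*$ is reached at depth
at most $n\le d$, using at most
$1+\sum_{i=2}^d\lceil(i-1)/(b-2)\rceil\le d+\binom d2/(b-2)$ agents.
\end{proof}

\section{Proofs for two parents per agent}\label{app:two}

\subsection{Two identities in the plane}

For $s,s'\in\mathbb C$, let $F(s,s')$ be the point nearest to zero on the line
through $s$ and $s'$, and let $F(s,s)=s$. We have
$F(\lambda s,\lambda s')=\lambda F(s,s')$ for all $\lambda\in\mathbb C$. Put
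\[
 \cK=\{1/(1+\alpha):\alpha\ne0\text{ purely imaginary}\}.
\]
Its elements have modulus less than one. If $p=F(s,s')$ is neither $0$ nor $s$,
then $p/s\in\cK$, because $s-p$ is perpendicular to $p$. The next lemma recasts
identities from \cite[Lemmas~E.4 and~E.6]{Net}.

\begin{lemma}\label{lem:plane}
\begin{enumerate}
\item[(a)] If $\mu,\nu\in\cK$ are distinct, then $F(\mu,\nu)=\mu\nu$.
\item[(b)] Let $s_0,\ldots,s_m$ be nonzero, with $m\ge3$,
$s_1/s_0,\,s_2/s_1\in\cK$, and $s_{n+3}=F(s_n,s_{n+2})$. Then
$s_{n+3}=\mu s_n$ for a fixed $\mu\in\cK$. If $s_1/s_0=s_2/s_1=1/(1+\xi)$, then
$s_3=s_2/(1-\xi/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the points $1/\mu$ and $1/\nu$ are distinct and have real part one.
Hence $F(\mu,\nu)=\mu\nu F(1/\nu,1/\mu)=\mu\nu$.

For (b), write $s_0/s_1=1+\alpha$ and $s_1/s_2=1+\beta$, so that
$s_3/s_2=F(1,(1+\alpha)(1+\beta))$. If $\alpha+\beta=0$, the two arguments are
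distinct real numbers and $s_3=0$, which is excluded. So there is a nonzero
imaginary $\gamma$ with
\[
 \frac1\alpha+\frac1\beta+\frac1\gamma=0 .
\]
The line through the two arguments has direction
$\alpha+\beta+\alpha\beta=(\alpha+\beta)(1-\gamma)$, a real multiple of
$\mathrm i/(1+\gamma)$. The point $1/(1+\gamma)$ is perpendicular to this
direction. It lies on the line because $1-1/(1+\gamma)=\gamma/(1+\gamma)$. Thus
$s_3/s_2=1/(1+\gamma)$.

The displayed relation is symmetric, so the consecutive ratios have period
three. Their product is $\mu=s_3/s_0$. Since $0<|\mu|<1$ and
$s_3=F(s_0,s_2)$, we have $\mu\in\cK$. Finally, $\alpha=\beta=\xi$ gives
$\gamma=-\xi/2$.
\end{proof}

\subsection{Correctness of the gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Every agent in the gadget observes $x$. Its prediction is the fit from $x$ plus
the fit from its parents' components orthogonal to $x$. We may therefore pass to
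these components and ignore $x$. Then $f_1,f_2,f_3$ are arbitrary vectors, and
$\vee$ is the fit from two vectors. Let $g$ be the fit from
$V=\spn\{f_1,f_2,f_3\}$.

Suppose the output is not $g$. Every agent of the gadget has a path to the
output, so none of them predicts $g$. In particular $g\ne0$. Also $z_0\ne0$,
since otherwise $u=0$ and $g$ is orthogonal to $f_1,f_2,f_3$. All later agents
descend from $z_0$, so their predictions are nonzero.

\emph{The errors of $z_0,z_1,z_2$ strictly decrease.}
Let $z\in\{z_0,z_1\}$, and suppose that $g-z$ is orthogonal to $f_1$ and $f_2$.
It is also orthogonal to $z$. If $z\notin\spn\{f_1,f_2\}$, these three vectors
span $V$, and $z=g$. If $z\in\spn\{f_1,f_2\}$, then $z=u$. The error of $z_0$
lies between the errors of $u$ and $z$, so $z_0=z$. Then $g-z\perp f_3$, and
again $z=g$. Both cases are excluded, so $g-z$ is correlated with $f_1$ or
$f_2$. Hence $(z\vee f_1)\vee f_2$ has smaller error than $z$.

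\emph{Passing to the plane.}
We use the map of \cite[Lemma~E.1]{Net}. A nonzero fit $f$ from a subspace of
$V$ has $\ip fg=\nrm f^2>0$. So the line $\R f$ contains exactly one point
$g+n(f)$ with $n(f)\perp g$. This point determines $f$, and $n(f)=0$ exactly
when $f=g$. The lines in $\spn\{f,f'\}$ that are not orthogonal to $g$
correspond to the affine combinations $n$ of $n(f)$ and $n(f')$. The fit from
such a line has squared norm $\nrm g^4/(\nrm g^2+\nrm n^2)$. Maximizing it gives
$n(f\vee f')=F(n(f),n(f'))$.

The space $V\cap g^\perp$ has dimension at most two. Embed it isometrically in
$\mathbb C$ and identify each prediction from $z_0$ onward with its image. All
these images are nonzero. Dividing by a common complex number, we may assume
$z_0=1$. The strict decrease above gives $z_1/z_0,\,z_2/z_1\in\cK$.

\emph{Reaching zero.}
Apply Lemma~\ref{lem:plane}(b) to the three extended sequences in turn. It gives
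$\mu=1/(1+\xi)$, $\nu=1/(1+\eta)$, and $\kappa$ in $\cK$ such that
\begin{align*}
 z_3&=\mu, & z_6&=\mu^2, & z_9&=\mu^3,\\
 y_3&=\nu=\frac{\mu^2}{1-\xi/2}, & y_6&=\nu^2,\quad y_7=\mu\nu^2, &
 y_{12}&=\nu^4,\\
 w_3&=\kappa=\frac{\nu^2}{1-\eta/2}, & w_5&=\kappa\nu^2 .
\end{align*}
Since $|\kappa|<|\nu|<|\mu|$, these three numbers are distinct. By
Lemma~\ref{lem:plane}(a), $F(\kappa,\mu)=\kappa\mu$, and so $a=\kappa\mu^3$ and
$c=\kappa\mu\nu^2$. Consequently,
\[
 \frac ac=\frac{\mu^2}{\nu^2}=(1-\xi/2)(1+\eta),\qquad
 \frac{y_{12}}c=\frac{\nu^2}{\kappa\mu}=(1-\eta/2)(1+\xi).
\]
Both numbers have real part $1-\xi\eta/2$, and their difference is
$\frac32(\eta-\xi)\ne0$. They lie on a vertical line, so
$F(a,y_{12})=(1-\xi\eta/2)c$. This is a real multiple of $c$ other than $c$.
The line through it and $c$ contains zero. Thus the output has image zero, a
contradiction.
\end{proof}

\section{Proofs for the lower bound on the number of agents}\label{app:size}

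\subsection{Singular matrices are degenerate at some agent}

\begin{proof}[Proof of Lemma~\ref{lem:singular}]
We use the polynomials of \cite[Lemma~F.3]{Net}. For an agent $A_i$ observing
$x_\ell$, choose parents $A_{j_1},\ldots,A_{j_s}$ such that
$\mathbf e_\ell,w_{j_1},\ldots,w_{j_s}$ is a basis of $U_i$. For a symmetric
matrix $C$, define in topological order
\begin{align*}
 B_i(C)&=[\mathbf e_\ell\ \ K_{j_1}(C)\ \cdots\ K_{j_s}(C)], &
 M_i(C)&=B_i(C)^\top CB_i(C),\\
 K_i(C)&=B_i(C)\adj(M_i(C))B_i(C)^\top c, &
 L_i(C)&=\det M_i(C).
\end{align*}
All entries are polynomials with rational coefficients in the entries of $C$.

Suppose $C\in\cS$ is degenerate on none of the $U_i$. The functional
$u\mapsto u^\top Cw_i$ on $U_i$ vanishes on $U_i\cap c^\perp$. So there is a
scalar $\lambda_i$ with
\begin{equation}\label{eq:lambda}
 u^\top Cw_i=\lambda_i\,u^\top c\qquad(u\in U_i).
\end{equation}
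Taking $u=\mathbf e_\ell$ in \eqref{eq:normal} shows that $w_i\ne0$. Hence
$\lambda_i\ne0$, as $C$ is not degenerate on $U_i$. We claim that
\begin{equation}\label{eq:claim}
 L_i(C)\ne0,\qquad K_i(C)/L_i(C)=w_i/\lambda_i .
\end{equation}
If this holds for the parents of $A_i$, then the columns of $B_i(C)$ form a
basis of $U_i$. So $M_i(C)$ is invertible, and $K_i(C)/L_i(C)$ is the unique
$w\in U_i$ with $u^\top Cw=u^\top c$ for all $u\in U_i$. By \eqref{eq:lambda},
this vector is $w_i/\lambda_i$. This proves \eqref{eq:claim} by induction.

Let $K$ and $L$ be the polynomials of the output agent. The claim applies to
$C=\Sigma$, with all $\lambda_i=1$. Exactness therefore gives
$\Sigma K(\Sigma)=L(\Sigma)c$. By algebraic independence,
\[
 CK(C)=L(C)c\qquad\text{for every symmetric }C.
\]
If $Cv=0$ and $v^\top c\ne0$, multiplying by $v^\top$ gives $L(C)=0$. Now let
$C$ be any singular symmetric matrix, with nonzero kernel vector $v$. There are
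orthogonal matrices $O$ arbitrarily close to the identity with
$(Ov)^\top c\ne0$. For these, $L(OCO^\top)=0$. By continuity, $L(C)=0$. In view
of \eqref{eq:claim}, a singular $C\in\cS$ must be degenerate on some $U_i$.
\end{proof}

\subsection{Bounding the dimension}

\begin{proof}[Proof of Lemma~\ref{lem:space}]
Let $\Sigma\in\cS$ be positive definite. Replace each $C$ by
$\Sigma^{-1/2}C\Sigma^{-1/2}$ and each $U_i$ by $\Sigma^{1/2}U_i$. This
preserves the hypotheses, so we may assume $I\in\cS$.

For $X\in\cS$, let $X_i$ be the symmetric operator $v\mapsto P_{U_i}Xv$ on
$U_i$. Let $\sigma(X)$ be the set of all eigenvalues of $X_1,\ldots,X_n$. If
$\lambda$ is an eigenvalue of $X$, then $X-\lambda I$ is a singular member of
$\cS$, so it is degenerate on some $U_i$. This says that
\begin{equation}\label{eq:spectrum}
 \text{every eigenvalue of $X$ belongs to }\sigma(X).
\end{equation}

Choose $X\in\cS$ for which $|\sigma(X)|$ is largest. This is possible because
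$|\sigma(X)|\le nk$. Let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of
$X$. For each $j$, choose an index $i(j)$ and a nonzero $v_j\in U_{i(j)}$ with
$X_{i(j)}v_j=\lambda_jv_j$. The conditions
\[
 \Delta_{i(j)}v_j=0\qquad(j=1,\ldots,d)
\]
amount to at most $dk$ linear equations on $\Delta\in\cS$. It suffices to show
that they force $\Delta=0$.

Let $\Delta$ satisfy them. Then $\lambda_j\in\sigma(X+s\Delta)$ for every $j$
and every real $s$. Choose disjoint open intervals, one around each point of
$\sigma(X)$. Eigenvalues are continuous, so for small $|s|$ each interval
contains a point of $\sigma(X+s\Delta)$. By the choice of $X$, it contains
exactly one. In the interval around $\lambda_j$, that point is $\lambda_j$.

For small $|s|$, the $j$th eigenvalue of $X+s\Delta$ also lies in this interval.
It belongs to $\sigma(X+s\Delta)$ by \eqref{eq:spectrum}, so it equals
$\lambda_j$. Thus
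\[
 \tr\bigl((X+s\Delta)^2\bigr)=\tr(X^2)+2s\tr(X\Delta)+s^2\tr(\Delta^2)
\]
is constant near $s=0$. Hence $\tr(\Delta^2)=0$, and so $\Delta=0$.
\end{proof}

\end{document}
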